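\documentclass[10pt, a4paper]{amsart}
\usepackage{amsmath, amssymb, mathtools, enumitem}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\range}{range}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\Let}{\coloneqq}
\newcommand{\transp}{^{\mathsf T}}
\newcommand{\quan}{\mathfrak q}
\newcommand{\tA}{\tilde A}
\newcommand{\traj}{\mathcal T}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title[Mean-square boundedness with several static quantizers]{On mean-square boundedness of unstable linear systems with several static quantizers, some of them corrupted}
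\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A reachable linear system with independent, possibly unbounded noise is observed by several sensors with finite alphabets. A fixed unknown set of at most $f\ge0$ sensors sends arbitrary symbols. We give conditions under which any state moment of order below that of the noise can be kept bounded by \emph{static} sensors: each applies a fixed logarithmic quantizer to the norm of its current output and reduces the index modulo its alphabet size. For nondegenerate Gaussian noise the same conditions are necessary, even for coders with memory and feedback. The controller has memory, and its inputs are not uniformly bounded.
\end{abstract}

\maketitle

\section{Introduction and Result}

Let a linear plant be watched by $N$ sensors,
\begin{equation}\label{e:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y^i_t=C_ix_t+v^i_t,\qquad i=1,\dots,N,\quad t=0,1,\dots,\tag{$\ast$}
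\end{equation}
with state $x_t\in\R^d$, control $u_t$, and noises $w_t,v_t^i$. At each time, sensor $i$ sends a symbol $s^i_t\in\{0,\dots,M_i-1\}$ to the controller, which sees nothing else. We call the sensor \emph{static} if $s^i_t=\quan_i(y^i_t)$ for one fixed map $\quan_i$. Such a sensor has no memory, no clock and no incoming link. A set $F_*$ of at most $f$ sensors, constant in time and unknown to the controller, is \emph{corrupted}: its symbols are arbitrary, and may even depend on the future noise. The case $f=0$ is included.

We want to find all alphabet sizes $M_1,\dots,M_N$ that permit mean-square boundedness of \eqref{e:sys}, and to attain all of them with static sensors.

Chatterjee, Hokayem, Ramponi and Lygeros \cite{CHRL} obtained mean-square boundedness with one static finite quantizer of the full state and bounded controls, for Lyapunov stable $A$. For unstable $A$ and unbounded noise, Nair and Evans \cite[Proposition 5.1]{NE} ruled out time-invariant coder--controllers with finitely many internal states. This is often read as saying that the quantizer has to adapt; see the introductions of \cite{KPRS,Y}. With one adaptive coder, the least alphabet was found by Kostina, Peres, Ranade and Sellke \cite{KPRS}. With several adaptive coders, Matveev and Savkin \cite{MS} obtained rate inequalities like b) below for deterministic plants. Johnston and Y\"uksel \cite{JY} treated Gaussian noise, with conditions that are tight for large sampling periods under an assumption on the Jordan structure. Sensors with little or no memory appear in \cite{SM,SH} for bounded noise, with time-varying labels or a channel encoder, and \cite{Li} gives directed-information criteria for a prescribed observation law. Corrupted sensors are well understood when their outputs are not quantized \cite{FTD,NM}, and have been studied for i.i.d.\ sources in \cite{KT}.

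\begin{assumption}\label{a:basic}\mbox{}
\begin{itemize}[label=$\circ$, leftmargin=*]
\item $(A,B)$ is reachable, and $C_i\ne0$ and $M_i\ge2$ for every $i$.
\item The vectors $(w_t,v^1_t,\dots,v^N_t)$, $t\ge0$, are independent, and their moments of some order $\alpha>0$ are bounded uniformly in $t$.\hfill$\diamondsuit$
\end{itemize}
\end{assumption}

Let $E_u\subset\R^d$ be the invariant subspace belonging to the eigenvalues of $A$ of modulus at least $1$, and let $\Pi$ be the spectral projection onto it. For a set $X$ of sensors put
\[
V(X)\Let\{x\in E_u\mid C_iA^tx=0\text{ for all }i\notin X,\ t\ge0\},\qquad \Lambda(X)\Let\bigl\lvert\det A|_{V(X)}\bigr\rvert,
\]
with $\Lambda(X)=1$ if $V(X)=\{0\}$. Thus $V(X)$ is the unstable part that becomes invisible when $X$ is removed. With $p_i$ the $i$-th prime and $K>0$, our quantizers are
\begin{equation}\label{e:quan}
\quan_i(y)\Let\bigl\lfloor K\sqrt{p_i}\,\log\norm y\bigr\rfloor\bmod M_i,\qquad \quan_i(0)\Let0.
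\end{equation}

\begin{theorem}\label{t:main}
Let Assumption \ref{a:basic} hold, and consider the conditions
\begin{enumerate}[label={\rm\alph*)}, leftmargin=2em]
\item $V(X)=\{0\}$ whenever $\abs X\le2f$;
\item $\prod_{i\in S}M_i>\Lambda(F\cup S)$ for all disjoint sets $F,S$ of sensors with $\abs F\le f$ and $S\neq\varnothing$.
\end{enumerate}
{\rm(I)} Suppose that both hold. There is $K_0$, depending only on $A,B,f$ and the $C_i,M_i$, with the following property. For every $K\ge K_0$ and $0<\beta<\alpha$ there is a deterministic policy, using only past symbols of the static sensors \eqref{e:quan}, such that
\[
\sup_{t\ge0}\EE_{x_0}\bigl[\norm{x_t}^\beta+\norm{u_t}^\beta\bigr]<\infty
\]
for every $x_0$ and every behavior of at most $f$ corrupted sensors. In particular, mean-square boundedness is attained if $\alpha>2$.

\noindent{\rm(II)} Suppose that one of them fails, and that the $w_t$ are i.i.d.\ Gaussian with positive definite covariance, independent of the measurement noises. Allow each sensor to use all its present and past outputs, the past symbols of all sensors, and shared randomness. For any such coders, any causal policy, any $x_0$ and any $\beta>0$, some behavior of at most $f$ corrupted sensors gives $\sup_t\EE_{x_0}[\norm{x_t}^\beta]=\infty$.
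\end{theorem}

For nondegenerate Gaussian noise, then, memory, zooming and feedback at the sensors do not save a single symbol. No assumption is made on the Jordan structure of $A$, and no sensor need observe the whole state. The plant enters the design of the sensors only through the lower bound on $K$. Note also that corruption costs $2f$ sensors in the observability condition a), but only $f$ in the rate condition b).

The map \eqref{e:quan} is a logarithmic quantizer \cite{EM} whose index wraps around. Near a point of norm $\rho$ its cells are stripes of width proportional to $\rho/K$. The controller can therefore select the width and position of the stripes by moving the plant, and it does the zooming itself. It keeps an unbounded scale variable, so there is no conflict with \cite{NE}. Unlike in \cite{CHRL}, the controls are not uniformly bounded; under nondegenerate Gaussian noise they cannot be, once $A$ has an eigenvalue outside the closed unit disc. The theorem concerns stabilizability only: the policy comes from a probabilistic existence argument, and its constants are large.

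Several ingredients are borrowed. Steering a plant to extract information from a fixed quantizer goes back to Delchamps \cite{D}, and repeated labels are used for binning in \cite{SM,SH,Bou}. The alternation of a long contraction phase with a magnitude test follows \cite{KPRS}. Our list-size bound adapts an argument of Zyablov and Pinsker \cite{ZP}, and resolving a list by a short second message is a familiar device \cite{G}. Part (II) combines the entropy-power argument of \cite{NE} with the indistinguishability argument of \cite{FTD,NM}. The main work is in part (I).

\section{Proof of Theorem \ref{t:main}}

For part (I) we may assume $E_u\ne\{0\}$, since otherwise $u_t\equiv0$ works. The numbers $\kappa_i\Let\sqrt{p_i}/M_i$ are linearly independent over $\mathbb Q$. For $\varphi\in\R^N$ let
\[
\quan^\varphi_i(y)\Let\bigl\lfloor M_i(\varphi_i+K\kappa_i\log\norm y)\bigr\rfloor\bmod M_i .
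\]
We call $\varphi_i+K\kappa_i\log\norm y\in\R/\Z$ the \emph{phase} of $y$. The symbol $s$ is sent when the phase lies in the \emph{arc} $[s/M_i,(s+1)/M_i[$.

A \emph{routine} of length $T$ chooses $u_0,\dots,u_{T-1}$ as functions of earlier symbols. Its \emph{forced response} at time $t$ is $\sum_{s<t}A^{t-1-s}Bu_s$. We say that \emph{the noise is below $\delta$} if all $\norm{w_t}$ and $\norm{v^i_t}$ are at most $\delta$ during the routine. Since $\quan_i(Ry)=\quan_i^\varphi(y)$ for $\varphi_i=K\kappa_i\log R$, we can run a routine \emph{at scale $R$} by using its version for this $\varphi$ and multiplying its inputs by $R$.

We need two routines, which are constructed in Sections \ref{s:contract} and \ref{s:test}. Both statements assume a) and b), refer to the sensors $\quan_i^\varphi$, and hold whatever the corrupted sensors send.

\begin{proposition}\label{p:contract}
For all large $K$ there are $T_1,D_1,\delta_1>0$ such that, for every $\varphi$, some routine of length $T_1$ has the following properties. Its inputs are bounded by $D_1$, and its final forced response lies in $E_u$. If $\norm{\Pi x_0}\le1$, $\norm{(I-\Pi)x_0}\le\delta_1$ and the noise is below $\delta_1$, then $\norm{\Pi x_{T_1}}\le1/2$.
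\end{proposition}

\begin{proposition}\label{p:test}
For all large $K$ there are $T_2,D_2,\delta_2>0$ such that, for every $\varphi$, some routine of length $T_2$ has the following properties. Its inputs are bounded by $D_2$, its final forced response is $0$, and it ends by accepting or rejecting. If the noise is below $\delta_2$, then $\norm{x_0}\le\delta_2$ implies acceptance, and acceptance implies $\norm{\Pi x_{T_2}}\le D_2$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t:main}, part {\rm(I)}]
Fix $j\ge1$ with $2^{-j}\le\delta_2/(4D_2)$. A \emph{cycle} at scale $R$ runs the routine of Proposition \ref{p:contract} at the scales $R,R/2,\dots,R/2^{j-1}$, and then that of Proposition \ref{p:test} at scale $R/(2D_2)$. The first cycle has scale $R_0\ge1$. After a cycle at scale $R$, the next scale is
\[
R'\Let\max\{R/2,R_0\}\ \text{ after acceptance},\qquad R'\Let PR\ \text{ after rejection}.
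\]
The constants $P\ge1$ and $R_0$ are chosen below.

At the end of every routine, $(I-\Pi)x_t$ equals the uncontrolled process given by $\xi_0=(I-\Pi)x_0$ and $\xi_{t+1}=A\xi_t+(I-\Pi)w_t$. This recursion is exponentially stable, so $\sup_t\EE[\norm{\xi_t}^\beta]<\infty$.

Consider one cycle. Let $z$ and $\xi$ be the values of $\Pi x_t$ and $\xi_t$ at its start, $z'$ the value of $\Pi x_t$ at its end, and $W$ the largest noise norm during it. By linearity and the two propositions, there are $D$ and $\delta\in{]0,1]}$, independent of $R,R_0,P$, such that:
\begin{enumerate}[label=(C\arabic*), leftmargin=3em]
\item $\norm{z'}\le D(\norm z+R+W)$, and $\norm{x_t}+\norm{u_t}\le D(\norm z+\norm\xi+R+W)$ throughout the cycle;
\item if $W\le\delta R$, $\norm\xi\le\delta R$ and $\norm z\le R$, the cycle accepts;
\item if $W\le\delta R$ and the cycle accepts, then $\norm{z'}\le R/2$.
\end{enumerate}
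Choose $P$, and then $\Gamma\ge1$, so that $P^{\beta-\alpha}(3D)^\alpha+P^\beta/\Gamma\le2^{-\beta}$. Put
\[
\Psi\Let R^\beta+\Gamma R^{\beta-\alpha}\norm z^\alpha\,\mathbf 1_{\{\norm z>R\}},
\]
and define $\Psi'$ likewise from $z',R'$. Then $\Psi\ge\max\{R,\norm z\}^\beta$. From (C1), $R\ge1$ and $R/2\le R'\le PR$ we always have
\begin{equation}\label{e:crude}
\Psi'\le c_1(\Psi+W^\alpha),
\end{equation}
with $c_1$ independent of $R_0$. When $W\le\delta R$ we distinguish three cases.
\begin{itemize}[label=$\circ$, leftmargin=*]
\item The cycle accepts. By (C3), $\Psi'=(R')^\beta\le2^{-\beta}\Psi+R_0^\beta$.
\item It rejects and $\norm z>R$. Then $\norm{z'}\le3D\norm z$ and $\Psi\ge\Gamma R^\beta$, so
\[
\Psi'\le\bigl(P^\beta/\Gamma+P^{\beta-\alpha}(3D)^\alpha\bigr)\Psi\le2^{-\beta}\Psi.
\]
\item It rejects and $\norm z\le R$. By (C2), $\Psi=R^\beta\le(\norm\xi/\delta)^\beta$, and we use \eqref{e:crude}.
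\end{itemize}
Hence, along every sample path,
\[
\Psi'\le\bigl(2^{-\beta}+c_1\mathbf 1_{\{W>\delta R_0\}}\bigr)\Psi+R_0^\beta+c_1W^\alpha+c_1(\norm\xi/\delta)^\beta .
\]
So $\Psi$ is dominated, cycle after cycle, by the solution $\bar\Psi$ of the corresponding equality. At the start of a cycle, $\bar\Psi$ is a function of the earlier noise alone, and is therefore independent of $W$. All cycles have the same length, so $\EE[W^\alpha]$ is bounded uniformly over them. By Markov's inequality, a large $R_0$ makes the mean of the factor multiplying $\Psi$ at most a constant less than $1$. Thus $\EE[\bar\Psi]$ is bounded over all cycles, and (C1) gives the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}, part {\rm(II)}]
Let $E\Let V(X)$, where $X$ violates a), or $X=F\cup S$ for a pair violating b). In both cases $E$ is $A$-invariant, of dimension $d'\ge1$, and annihilated by $C_i$ for $i\notin X$. Let $\Pi_E$ be the orthogonal projection onto $E$, and put $\tilde w_t\Let\Pi_Ew_t-\EE[\Pi_Ew_t\mid(I-\Pi_E)w_t]$. Let $\mathfrak G$ be generated by all $(I-\Pi_E)w_t$, all measurement noises and all randomization. The $\tilde w_t$ are i.i.d.\ nondegenerate Gaussian vectors in $E$, independent of $\mathfrak G$.

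Suppose b) fails, and let the sensors in $F$ always send $0$. Let $\mathfrak G_t$ be generated by $\mathfrak G$ and the symbols sent by $S$ before time $t$. By induction, $(I-\Pi_E)x_s$ for $s\le t$, and all symbols and controls before time $t$, are $\mathfrak G_t$-measurable. Hence $\Pi_Ex_{t+1}=A\Pi_Ex_t+\tilde w_t$ up to a $\mathfrak G_{t+1}$-measurable term, and $\tilde w_t$ is independent of $x_t$ and $\mathfrak G_{t+1}$ jointly. Assume that the $\beta$-th moments are bounded. Then the conditional differential entropies $H_t\Let h(\Pi_Ex_t\mid\mathfrak G_t)$ are bounded above. The symbols of $S$ at time $t$ lower the entropy by at most $\sum_{i\in S}\log M_i$, and $A$ raises it by $\log\Lambda(X)$, which is no smaller. The conditional entropy-power inequality gives
\[
\exp(2H_{t+1}/d')\ge\exp(2H_t/d')+\exp(2h(\tilde w_0)/d'),
\]
a contradiction.

Suppose a) fails, and split $X$ into disjoint sets $F,F'$ of size at most $f$. Run two copies $x_t,x_t'$ of the plant with the same $x_0$, the same controls and the same variables generating $\mathfrak G$, but with independent sequences $\tilde w_t,\tilde w_t'$. Sensors outside $X$ see the same outputs in both copies. Feed the controller their symbols, the symbols of $F$ computed from the second copy, and those of $F'$ computed from the first. The first copy is then a closed loop in which only $F$ is corrupted, and the second is one in which only $F'$ is. The difference $x_t-x_t'=\sum_{s<t}A^{t-1-s}(\tilde w_s-\tilde w_s')$ is Gaussian. Its covariance is unbounded, because $A|_E$ has an eigenvalue of modulus at least $1$. So one of the two loops has unbounded $\beta$-th moment.
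\end{proof}

\section{Proof of Proposition \ref{p:contract}}\label{s:contract}

The routine adds a large probing trajectory to the state, which makes the symbols behave like hash values of $\Pi x_0$. A first stage leaves a short list of candidates for $\Pi x_0$, and a much shorter second stage resolves the list. Lemma \ref{l:count} bounds the number of candidates that are hard to tell apart, and Lemma \ref{l:hash} bounds the probability of confusing the others.

Here and in Section \ref{s:test} we use the following fact. The number of sign vectors of $s$ polynomials of degree at most $2$ on $\R^d$ is bounded by a polynomial in $s$. Indeed, they are affine functions of the monomials, so it suffices to count the faces of a hyperplane arrangement.

By b) we can fix $\varepsilon_0>0$ and $\mu\in{]0,1[}$ such that the numbers $\varrho_i\Let\log M_i-2\varepsilon_0$ are positive and $\tA\Let A/\mu$ satisfies
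\begin{equation}\label{e:rates}
\sum_{i\in S}\varrho_i\ge\log\bigl\lvert\det\tA|_{V(F\cup S)}\bigr\rvert\qquad\text{for all $F,S$ as in b).}
\end{equation}
Put $\varrho\Let\sum_{i=1}^N\varrho_i$. On $E_u$ the powers of $\tA^{-1}$ decay geometrically, so the norm $\norm z_n\Let\norm{\tA^nz}$ satisfies
\begin{equation}\label{e:back}
\sum_{t=0}^n\norm{\tA^tz}^2\le c\norm z_n^2,\qquad z\in E_u.
\end{equation}
Let $Z$ be a maximal subset of the Euclidean unit ball of $E_u$ whose points are at $\norm\cdot_n$-distance at least $n^{-3}$ from each other. In this section $c$ denotes positive constants and $\poly(n)$ polynomial bounds in $n$. Their coefficients never depend on $n$, $K$ or $\varphi$.

\begin{lemma}\label{l:count}
Fix $b'>0$ and $F$ with $\abs F\le f$. For $i\notin F$ let $U_i\subset\{d,\dots,n-1\}$ and $m_i\Let n-\abs{U_i}$. Uniformly in the sets $U_i$ and in the vectors $y_{it}$,
\[
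\#\bigl\{z\in Z\bigm|\norm{C_i\tA^tz-y_{it}}\le b'\text{ for all }i\notin F,\ t\in U_i\bigr\}\le\poly(n)\exp\Bigl(\sum_{i\notin F}\varrho_im_i\Bigr).
\]
In particular, $\abs Z\le\poly(n)\exp(\varrho n)$.
\end{lemma}

\begin{proof}
We work on $E_u$. Let $G_i$ be the quadratic form $z\mapsto\sum_t\norm{C_i\tA^tz}^2$, summed over $t\in\{0,\dots,d-1\}\cup U_i$, and let $G\Let\sum_{i\notin F}G_i$. Any two of the points being counted satisfy $G(z-z')\le cn$. The open $\norm\cdot_n$-balls of radius $n^{-3}/2$ around these points are disjoint, and by \eqref{e:back} they lie in one translate of an ellipsoid $\{G\le cn\}$. Comparing volumes, the count is at most
\begin{equation}\label{e:volume}
\poly(n)\,\abs{\det\tA|_{E_u}}^n(\det G)^{-1/2}.
\end{equation}

Renumber the sensors outside $F$ as $1,\dots,N'$ with $m_1\le\dots\le m_{N'}$. Let $V_i\Let V(F\cup\{i+1,\dots,N'\})$, so that $E_u=V_0\supset\dots\supset V_{N'}=\{0\}$ by a). The form $G_i$ vanishes on $V_i$, and so induces a form $\bar G_i$ on $V_{i-1}/V_i$. We identify this quotient with the orthogonal complement of $V_i$ in $V_{i-1}$. Taking the Schur complement of the block of $V_1$ gives $\det G\ge\det\bar G_1\cdot\det\bigl(\sum_{i\ge2}G_i\bigr)|_{V_1}$. By induction,
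\[
\det G\ge\prod_i\det\bar G_i .
\]

Let $A_i$ be the map induced by $\tA$ on $V_{i-1}/V_i$, and let $h_i\Let\log\abs{\det A_i}$; trivial quotients contribute $h_i=0$ and determinant $1$. The pair $(C_i,A_i)$ is observable. Put $Y_t\Let C_iA_i^t$ and $O_t\Let\sum_{s<t}Y_s\transp Y_s$, which is positive definite for $t\ge d$. Since $O_{t+1}\succeq A_i\transp O_tA_i$, we have $\det O_{t+1}\ge\exp(2h_i)\det O_t$. Hence, whenever $0\prec O\preceq O_t$,
\[
\frac{\det(O+Y_t\transp Y_t)}{\det O}=\det(I+Y_tO^{-1}Y_t\transp)\ge\det(I+Y_tO_t^{-1}Y_t\transp)=\frac{\det O_{t+1}}{\det O_t}\ge\exp(2h_i).
\]
Start from $O_d$ and add the times of $U_i$ in increasing order. This gives $\det\bar G_i\ge c\exp(2h_i(n-m_i))$. As $\sum_ih_i=\log\abs{\det\tA|_{E_u}}$, the bound \eqref{e:volume} is at most $\poly(n)\exp(\sum_ih_im_i)$.

Finally, \eqref{e:rates} with $S=\{i,\dots,N'\}$ says that $\sum_{l=i}^{N'}h_l\le\sum_{l=i}^{N'}\varrho_l$. Multiply by $m_i-m_{i-1}\ge0$, where $m_0\Let0$, and sum over $i$. We get $\sum_ih_im_i\le\sum_i\varrho_im_i$.
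\end{proof}

Fix integers $\ell>d$ and $k\ge1$. Let $\traj$ be the vector space of sequences $r=(r_d,\dots,r_{\ell-1})$ in $\R^d$ with $r_{t+1}-\tA r_t\in\range B$. By reachability, each map $r\mapsto r_t$ is onto $\R^d$. For $r,\zeta\in\traj$ and arbitrary constants $\varphi_{it}$, define the \emph{linearized phase}
\[
\Phi_{it}(r,\zeta)\Let\varphi_{it}+\kappa_i\Bigl(K\log\norm{C_ir_t}+\frac{\langle C_ir_t,C_i\zeta_t\rangle}{\norm{C_ir_t}^2}\Bigr)\in\R/\Z .
\]
Given $\eta,H,b>0$, let $\Sigma\Let\{\sum_i\nu_i\kappa_i\mid\nu_i\in\Z,\ \abs{\nu_i}\le H\}$. For $\zeta^0,\dots,\zeta^k\in\traj$ we use two notions.
\begin{itemize}[label=$\circ$, leftmargin=*]
\item They \emph{collide at $(i,t)$} if all the $\Phi_{it}(r,\zeta^j)$ lie within $\eta$ of one arc of sensor $i$.
\item A triple $(i,t,j)$ with $1\le j\le k$ is \emph{free} if $\norm{C_i\sum_{l\le j}\sigma_l\zeta^l_t}_\infty>b$ for all $\sigma_0,\dots,\sigma_j\in\Sigma$ with $\sigma_j\ne0$ and $\sum_l\sigma_l=0$. This does not involve $r$.
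\end{itemize}

\begin{lemma}\label{l:hash}
Let $r$ be a standard Gaussian vector in $\traj$. There are $\eta,b>0$ and $H\ge1$ such that, for all large $K$, all $\varphi_{it}$, all $\zeta^0,\dots,\zeta^k\in\traj$ and every set $J$ of sensors,
\[
\PP\bigl(\text{collision at every $(i,t)$ with }i\in J\bigr)\le\exp\Bigl(-\sum_{(i,t,j)\text{ free},\ i\in J}(\varrho_i+\varepsilon_0)\Bigr).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to Fourier coefficients.} Choose $\eta$ so that $M_i(1/M_i+2\eta)^2<\exp(-\varrho_i-\varepsilon_0)$ for all $i$. For $g\ge1$, the probability that $g+1$ independent uniform phases lie within $\eta$ of one arc is at most
\[
M_i(1/M_i+2\eta)^{g+1}\le\bigl(M_i(1/M_i+2\eta)^2\bigr)^g.
\]
Let $\mathcal J$ consist of the triples $(i,t,j)$, $i\in J$, that are free or have $j=0$. We may assume that one of them is free. The collisions force the vector $(\Phi_{it}(r,\zeta^j))_{\mathcal J}$ into a closed subset of $(\R/\Z)^{\mathcal J}$. This set depends only on $\mathcal J$, and its Haar measure is strictly less than the asserted bound. Majorize its indicator by a trigonometric polynomial whose integral is still less than that bound. Do this for each of the finitely many conceivable sets $\mathcal J$, and let $H$ bound all the frequencies used. It remains to show that, for nonzero $\nu\in\Z^{\mathcal J}$ with $\norm\nu_\infty\le H$,
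\begin{equation}\label{e:fourier}
\EE\Bigl[\exp\Bigl(2\pi\mathrm i\sum_{\mathcal J}\nu_{itj}\Phi_{it}(r,\zeta^j)\Bigr)\Bigr]\longrightarrow0\quad\text{uniformly as }\min\{K,b\}\to\infty .
\end{equation}

\emph{Step 2: a space of phase functions.} Group the pairs $(i,t)$ into classes according to proportionality of the nonzero quadratic forms $r\mapsto\norm{C_ir_t}^2$. Choose a representative form $Q_\gamma$ for each class $\gamma$. A class contains at most one pair for each sensor. Indeed, for $t<t'$ a suitably shifted impulse response has $C_ir_t=0$ and $C_ir_{t'}\ne0$. A nonzero positive semidefinite form is either the square of a linear form or irreducible over $\R$, so the $Q_\gamma$ are pairwise coprime.

Consider the functions
\[
\psi=\sum_\gamma\Bigl(\frac{a_\gamma}2\log Q_\gamma+\frac{\lambda_\gamma}{Q_\gamma}\Bigr),\qquad a_\gamma\in\R,\quad\lambda_\gamma\text{ a linear form on }\traj,
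\]
and let $\norm\psi$ be a norm of the coefficient vector $(a_\gamma,\lambda_\gamma)_\gamma$. We claim that the rational function $\nabla\psi$ vanishes identically only if $\norm\psi=0$. If it vanishes, then so do its homogeneous parts of degrees $-1$ and $-2$. Using Euler's identity for the latter, we get $\sum_\gamma a_\gamma\nabla Q_\gamma/Q_\gamma=0$ and $\sum_\gamma\lambda_\gamma/Q_\gamma=0$. By coprimality, $Q_\gamma$ divides $a_\gamma\nabla Q_\gamma$ and $\lambda_\gamma$. These have degree at most $1$, so they vanish, which proves the claim.

It follows that
\begin{equation}\label{e:RL}
\EE[\exp(2\pi\mathrm i\psi(r))]\longrightarrow0\quad\text{as }\norm\psi\to\infty.
\end{equation}
To see this, it suffices to treat sequences along which $\psi/\norm\psi$ converges to some $\bar\psi$. The open set where all $Q_\gamma\ne0$ and $\nabla\bar\psi\ne0$ has full measure. Approximate the Gaussian density in $L^1$ by a smooth function with compact support in this set. Against that function, one integration by parts bounds the integral by $O(1/\norm\psi)$.

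\emph{Step 3: the frequency is large.} The fraction in $\Phi_{it}(r,\zeta)$ is the derivative $\partial_\zeta\frac12\log Q_\gamma(r)$, where $\gamma$ is the class of $(i,t)$. Extend $\nu$ by zero, and put $\sigma_{\gamma j}\Let\sum_{(i,t)\in\gamma}\nu_{itj}\kappa_i\in\Sigma$. Up to a constant, the sum in \eqref{e:fourier} is the function $\psi$ with
\[
a_\gamma=K\sum_j\sigma_{\gamma j},\qquad\lambda_\gamma=\tfrac12\partial_{\zeta_\gamma}Q_\gamma,\qquad\zeta_\gamma\Let\sum_j\sigma_{\gamma j}\zeta^j .
\]
Take a triple with $\nu_{itj}\ne0$ and $j$ maximal, and let $\gamma$ be the class of $(i,t)$. Then $\sigma_{\gamma l}=0$ for $l>j$, and $\sigma_{\gamma j}\neq0$ by the rational independence of the $\kappa_i$. If $\sum_l\sigma_{\gamma l}\ne0$, then $\abs{a_\gamma}\ge cK$, because $\Sigma$ is finite. Otherwise $j\ge1$, so $(i,t,j)$ is free and $\norm{C_i(\zeta_\gamma)_t}>b$. The form $\lambda_\gamma$ is a fixed positive multiple of $r\mapsto\langle C_ir_t,C_i(\zeta_\gamma)_t\rangle$, so its norm is at least $cb$. In both cases $\norm\psi\ge c\min\{K,b\}$ with $c$ independent of $b$, and \eqref{e:RL} gives \eqref{e:fourier}.
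\end{proof}

Let $\sigma_*$ be the least positive element of $\Sigma$. The lemma applies to a pair $\zeta^0,\zeta^1$ by repeating $\zeta^1$. In that case $(i,t,1)$ is free as soon as $\norm{C_i(\zeta^1_t-\zeta^0_t)}_\infty>b/\sigma_*$.

\begin{proof}[Proof of Proposition \ref{p:contract}]
\emph{Parameters.} Let $a\Let\norm{\tA|_{E_u}}>1$ and $\omega\Let14d\varrho/\varepsilon_0$. Choose in turn $\varepsilon>0$, a multiple $\ell\ge2d$ of $d$, and $k$, such that
\[
\mu a^{2\omega\varepsilon}<1,\qquad \frac d\ell\le\min\Bigl\{\varepsilon,\frac{\varepsilon_0\varepsilon}{2\varrho}\Bigr\},\qquad\frac{k\varepsilon_0\varepsilon}2>\varrho .
\]
Take $\eta,H,b$ from Lemma \ref{l:hash}. Let $n$ be a large multiple of $\ell$, let $n'$ be the least multiple of $\ell$ with $n'\ge\omega\varepsilon n$, and put $\Theta\Let a^{n'}$. The estimates for the two stages are uniform in $\varphi$ and in all $K$ allowed by Lemma \ref{l:hash}, so $n$ can be fixed before $K$.

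\emph{Probing.} Cut the times $0\le t<n+n'$ into segments of length $\ell$, and call $t$ a \emph{reading time} if $t\bmod\ell\ge d$. A \emph{probe} assigns an element of $\traj$ to each segment, and thereby a vector $r_t$ to each reading time. Put $\tau_t\Let\mu^t$ in the first stage, $t<n$, and $\tau_t\Let\Theta\mu^t$ in the second stage, $t\ge n$. The controller makes its forced response equal to $K\tau_tr_t$ at all reading times. This is possible within a segment by the definition of $\traj$, and the first $d$ steps of each segment serve to reach its starting point.

For $z\in E_u$ put $\zeta_t(z)\Let A^tz/\tau_t$, which is an element of $\traj$ on each segment. Set $\varphi_{it}\Let\varphi_i+K\kappa_i\log(K\tau_t)$. We say that $z$ \emph{explains} the symbol $s^i_t$ received at a reading time if $\Phi_{it}(r,\zeta(z))$ lies within $\eta$ of its arc. Points that explain the same symbol collide there. Symbols at other times are ignored.

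Call a probe \emph{regular} if $\norm{r_t}\le n$ and $\norm{C_ir_t}\ge n^{-2}$ for all $i$ and all reading times. If the segments are drawn as independent standard Gaussian vectors, the probe is regular with probability $1-O(1/n)$.

\emph{First stage.} Fix $F$ with $\abs F\le f$, and $z^0,\dots,z^{j-1}\in Z$ with $1\le j\le k$. For $z^j=z\in Z$ and $i\notin F$, let $g_i(z)$ be the number of reading times $t<n$ for which $(i,t,j)$ is free, where $\zeta^l=\zeta(z^l)$. Call $z$ \emph{new}, relative to $z^0,\dots,z^{j-1}$, if $\sum_{i\notin F}g_i(z)\ge\varepsilon n$.

The inequalities defining freeness depend on the signs of $O(n)$ affine functions of $z$. These signs partition $E_u$ into $\poly(n)$ cells, on each of which the $g_i$ are constant. If $(i,t,j)$ is not free on a cell, the same $\sigma_0,\dots,\sigma_j$ witness this throughout the cell. They confine $C_i\tA^tz$ to a cube of side $2b/\sigma_*$. Apply Lemma \ref{l:count} with $U_i$ the non-free reading times, so that $m_i=g_i+dn/\ell$. It shows that the cell contains at most $\poly(n)\exp(\sum_i\varrho_ig_i+\varrho dn/\ell)$ points of $Z$. Summing over the cells,
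\begin{gather}
\#\{z\in Z\text{ not new}\}\le\poly(n)\exp(2\varrho\varepsilon n),\label{e:old}\\
\sum_{z\text{ new}}\exp\Bigl(-\sum_{i\notin F}(\varrho_i+\varepsilon_0)g_i(z)\Bigr)\le\poly(n)\exp(-\varepsilon_0\varepsilon n/2).\label{e:new}
\end{gather}

Call $(z^0,\dots,z^k)$ \emph{bad for $F$} if each $z^j$, $j\ge1$, is new relative to its predecessors, and the tuple collides at all $i\notin F$ and all reading times $t<n$. Apply Lemma \ref{l:hash} to each of the independent segments, and sum over $z^k,\dots,z^1$ in this order using \eqref{e:new}. The expected number of bad tuples is at most
\[
\abs Z\poly(n)\exp(-k\varepsilon_0\varepsilon n/2),
\]
which tends to $0$. For large $n$ we can thus fix a regular first-stage probe with no bad tuple for any $F$.

After the first stage, let $Z_F$ be the set of $z\in Z$ that explain all the symbols of the sensors outside $F$. If $\abs{Z_F}$ exceeded the bound in \eqref{e:old}, we could pick $z^0,\dots,z^k$ from $Z_F$ one after another, each new relative to its predecessors. This tuple would be bad. So for large $n$, whatever symbols were received, the list $Z'\Let\bigcup_{\abs F\le f}Z_F$ has at most $\exp(3\varrho\varepsilon n)$ elements.

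\emph{Second stage.} Call $z,z'\in Z'$ \emph{far} if $\norm{\tA^{n+n'}(z-z')}\ge c_2\Theta^2$. Then $\norm{\zeta_t(z-z')}\ge c_2$ for $n\le t<n+n'$. Let $J$ be the complement of a set of at most $2f$ sensors. By a), the sensors in $J$ observe $E_u$. We can therefore choose the constant $c_2$ so that, for every such $J$ and every far pair, any $d$ consecutive times of the second stage contain a $t$ with $\norm{C_i\zeta_t(z-z')}_\infty>b/\sigma_*$ for some $i\in J$. This gives at least $n'/(2d)$ free triples at reading times.

By Lemma \ref{l:hash}, a far pair collides at all $i\in J$ and all second-stage reading times with probability at most $\exp(-\varepsilon_0n'/(2d))\le\exp(-7\varrho\varepsilon n)$. There are at most $\exp(6\varrho\varepsilon n)$ pairs and $2^N$ sets $J$. So for large $n$, every possible list $Z'$ admits a regular second-stage probe for which no such collision occurs. The controller uses this probe.

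It then selects a set $F$ with $\abs F\le f$ and a point $\hat z\in Z_F$ that also explains all second-stage symbols of the sensors outside $F$. If there is none, it sets $\hat z\Let0$. In $d$ further steps it brings the forced response to $-A^{T_1}\hat z\in E_u$, where $T_1\Let n+n'+d$. By regularity, all inputs are bounded uniformly in $\varphi$ and in the symbols.

\emph{Correctness.} Assume the hypotheses on $x_0$ and the noise, and pick $z^*\in Z$ with $\norm{\Pi x_0-z^*}_n\le n^{-3}$. By \eqref{e:back} and the choice of $\Theta$, we have $\norm{\zeta_t(\Pi x_0-z^*)}\le cn^{-3}$ in both stages. If $\delta_1$ is small enough in terms of $n$, then at every reading time
\[
y^i_t=\tau_t(KC_ir_t+y),\qquad\text{with }\norm{y-C_i\zeta_t(z^*)}\le cn^{-3}.
\]
For vectors with $\norm y\le K\norm{y_0}/2$, Taylor's formula gives
\[
\Bigl\lvert K\log\norm{Ky_0+y}-K\log\norm{Ky_0}-\frac{\langle y_0,y\rangle}{\norm{y_0}^2}\Bigr\rvert\le\frac{2\norm y^2}{K\norm{y_0}^2}.
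\]
Take $y_0=C_ir_t$, whose norm is at least $n^{-2}$. The phase of $y^i_t$ then differs from $\Phi_{it}(r,\zeta(z^*))$ by at most $c/n+c(n)/K$, with $c(n)$ independent of $K$ and $\varphi$. This is less than $\eta$ if first $n$ and then $K$ is large. So $z^*$ explains all symbols of the sensors outside $F_*$.

Consequently the controller does find a pair $(F,\hat z)$. The points $\hat z,z^*\in Z'$ collide throughout the second stage at all sensors outside $F\cup F_*$, so they are not far. Therefore
\[
\norm{A^{T_1}(\Pi x_0-\hat z)}\le c\mu^n\Theta^2\le c(\mu a^{2\omega\varepsilon})^n\le1/4
\]
for large $n$. The vector on the left differs from $\Pi x_{T_1}$ by a noise term, whose norm is at most $1/4$ for small $\delta_1$.
\end{proof}

\section{Proof of Proposition \ref{p:test}}\label{s:test}

The quantizers have no overflow symbol, so no single reading reveals that the state is large. However, a distant state lies in wide cells, and its symbols cannot follow small commanded displacements. Fix $K$ with $K\kappa_i\log2\ge1$ for all $i$. Constants in this section may depend on $K$, but not on $\varphi$.

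\emph{Challenges.} For $s\in\{0,1\}$ choose $\rho_{is}\in[1,2]$ such that vectors of norm $\rho_{is}$ have their phase at the middle of arc $s$ of sensor $i$. A \emph{challenge} consists of a sensor $i$, a symbol $s\in\{0,1\}$ and a vector $y=\pm\rho_{is}e$, where $e$ belongs to a fixed orthonormal basis of $\range C_i$. There are at most $4Nd$ challenges. To pose one at time $t$, the controller brings its forced response to a fixed preimage of $y$ under $C_i$. Sensor $i$ \emph{fails} if $s^i_t\ne s$.

To a nonzero $Y\in\range C_i$ we attach a challenge as follows. Take $e$ maximizing $\abs{\langle e,Y\rangle}$, and take $s\ne\quan^\varphi_i(Y)$. Choose the sign so that $\langle y,Y\rangle>0$ if the phase of $Y$ lies in the lower half of its arc, and $\langle y,Y\rangle<0$ otherwise. Ties are always broken in a fixed order. There is a constant $\vartheta$ such that
\begin{equation}\label{e:refute}
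\quan^\varphi_i(Y+y+y')=\quan^\varphi_i(Y)\ne s\qquad\text{if }\norm Y\ge\vartheta\text{ and }\norm{y'}\le1/(2\sqrt d).
\end{equation}
Indeed, $\abs{\langle y,Y\rangle}\ge\norm Y/\sqrt d$, and
\[
\norm{Y+y+y'}-\norm Y=\langle y+y',Y\rangle/\norm Y+O(1/\norm Y).
\]
For large $\norm Y$ the phase therefore moves towards the other half of its arc, and only by $O(1/\norm Y)$.

\emph{Challenge times.} Let $J$ be the complement of a set of at most $2f$ sensors, and let $\mathcal N_J$ be the subspace of $\R^d$ unobservable from $J$. Write $[x]$ for the class of $x$ in the quotient $X_J\Let\R^d/\{x\mid A^dx\in\mathcal N_J\}$. The maps $C_iA^t$ with $i\in J$ and $t\ge d$ are well defined on $X_J$. The matrix $A$ acts invertibly on $X_J$, because $A^d$ and $A^{d+1}$ have the same kernel on $\R^d/\mathcal N_J$. Condition a) gives $\Pi\mathcal N_J=\{0\}$. Since $A$ is invertible on $E_u$, the projection $\Pi$ also factors through $X_J$, and
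\begin{equation}\label{e:detect}
\norm{\Pi x}\le c\norm{[x]}.
\end{equation}

If $[x]\ne0$, then $[A^tx]\ne0$ for all $t$, so some sensor in $J$ has $C_iA^tx\ne0$ at arbitrarily late times. Adding one time after another, we can thus find $d\le t_1<\dots<t_g\eqqcolon L$, with gaps at least $d$, such that for every $J$ the maps $C_iA^{t_l}$ ($i\in J$, $l\le g$) have trivial common kernel in $X_J$. The routine has $m$ \emph{periods}. In period $j=0,\dots,m-1$ it poses one challenge at each of the times $t_l+jL$. The gaps make every assignment of challenges feasible. In $d$ more steps the forced response is returned to $0$, so $T_2=mL+d$. The routine accepts if at most $f$ different sensors have failed.

\emph{Choice of the challenges.} Fix $J$, and let $[x]\ne0$. In each period select the challenge time $t$ and the sensor $i\in J$ for which $Y=C_iA^tx$ is longest. Since $A$ is invertible on $X_J$,
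\begin{equation}\label{e:range}
c_3^{-m}\norm{[x]}\le\norm Y\le c_3^m\norm{[x]}
\end{equation}
for a constant $c_3>1$. Record $t$ and the challenge attached to $Y$. We call the sequence of these $m$ records the \emph{signature} of $x$.

The number of signatures is polynomial in $m$. The selected $t$, $i$, $e$ and the sign of $\langle e,Y\rangle$ are determined by the signs of $O(m)$ polynomials in $x$ of degree at most $2$. It remains to specify, for each sensor $i$, the half-arcs containing the phases of its selected vectors $Y$. These do not change when $x$ is multiplied by $\exp(1/(K\kappa_i))\le2$, so for this purpose we may assume $1\le\norm{[x]}\le2$. By \eqref{e:range}, only $O(m)$ half-cell boundaries are then relevant. The half-arcs are thus determined by the signs of $O(m^2)$ polynomials of the form $\norm{C_iA^tx}^2-\text{const}$. The product of these at most $N+1$ polynomial counts is polynomial.

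Now draw all challenges independently and uniformly. The probability that they agree with a given signature in no period is at most $(1-1/(4Nd))^m$. For large $m$, independent of $\varphi$, we can therefore fix challenges that agree with every signature, for every $J$, in at least one period.

\emph{Correctness.} At a challenge, the output of the challenged sensor is $C_iA^tx_0+y+y'$, where $y'$ is due to the noise. Take $\delta_2$ so small that noise below $\delta_2$ has two consequences. First, $\norm{y'}\le1/(2\sqrt d)$. Second, if $\norm{x_0}\le\delta_2$, adding $C_iA^tx_0+y'$ to $y$ moves its phase by less than half an arc. When $\norm{x_0}\le\delta_2$, only corrupted sensors can then fail, and the routine accepts.

Conversely, suppose that it accepts. Let $F$ be the set of sensors that failed, and let $J$ be the complement of $F\cup F_*$. Assume that $\norm{[x_0]}\ge\vartheta c_3^m$ in $X_J$. In some period the challenge recorded in the signature of $x_0$ is posed at the recorded time. By \eqref{e:range} and \eqref{e:refute}, a sensor in $J$ then fails, which contradicts the definition of $F$. Hence $\norm{[x_0]}<\vartheta c_3^m$, and \eqref{e:detect} bounds $\Pi x_0$. As the final forced response is $0$, this bounds $\Pi x_{T_2}$ by a constant. Let $D_2$ exceed this constant and the norms of all inputs.\hfill$\square$

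\section{Examples}

In both examples $\abs a\ge1$, the noise is Gaussian as in part (II), and every sensor sends one bit per step.

Let $x_{t+1}=ax_t+u_t+w_t$ be scalar, and let all $N$ sensors measure $x_t$. By Theorem \ref{t:main}, mean-square boundedness against $f$ corrupted sensors is attainable exactly when
\[
N\ge2f+1\qquad\text{and}\qquad\abs a<2^{N-f}.
\]
Three static one-bit sensors, one of which may lie, thus handle every $\abs a<4$. A majority vote over three identical bits delivers one bit per step, and so cannot handle $\abs a\ge2$.

Next let $A=aI_2$, $B=I_2$ and $f=0$, and let three sensors measure the two coordinates and their difference, a configuration familiar from the deterministic theory \cite{MS}. Removing one sensor hides nothing, removing two hides a line, and removing all three hides the plane. Condition b) reads $\abs a<4$ and $a^2<8$, so the exact range is $\abs a<2\sqrt2$. The three sensors attain the same range as one adaptive coder that sees the whole state and has eight symbols.

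\end{document}
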